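# The cost of one accurate decision: a first order lower bound for smooth, strongly concave dynamic models that NMPC attains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear Model Predictive Control (NMPC) solves an infinite horizon decision problem one state at a time. This paper asks whether another method could find the same decision with less work. We consider stationary problems in reduced form on a convex subset of the unit ball, with discount factor $\beta\in[1/2,1)$ and a smooth, strongly concave payoff with condition number $\kappa\ge25$. For accuracies $\varepsilon\le c\kappa^{-3}$ and polynomially large state dimension, the worst case number of evaluations of the payoff and its gradient needed to find the optimal decision at a single state is of exact order

$$\sqrt\kappa\,\min\Big\{\sqrt\kappa,\frac1{1-\beta}\Big\}\ln^2\frac1\varepsilon .$$

NMPC without terminal conditions, combined with a fast gradient solver, attains this order. The lower bound holds for all deterministic and randomized algorithms using such evaluations, already for quadratic payoffs with a known steady state and an exponential turnpike property. Finding the decisions at $K$ states is, in the worst case, $K$ times as expensive.

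## 1. Introduction

Few dynamic decision models in economics can be solved by hand, and the effort of grid based Dynamic Programming (DP) grows exponentially with the number of state variables. Grüne et al. (2015) proposed NMPC as a way out. At the current state one optimizes over $N$ periods and implements only the first decision. They prove convergence as $N\to\infty$ in two ways, once from discounting and once from the turnpike property. They also point to a tradeoff between the length of the horizon and the numerical effort, and suggest that salvage values or information about the steady state can help when the horizon is short.

There is good reason to expect that this tradeoff can be improved. NMPC treats the $N$ periods as if they were unrelated, although the payoff is the same in each of them. It computes a whole plan and discards all but its first element. When called at another state, it starts afresh. This paper shows that, for smooth and strongly concave models of high dimension solved to high accuracy with first order information, all of this wastes at most a constant factor in the worst case.

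Let $\kappa$ be the condition number of the payoff, $\beta$ the discount factor and $\varepsilon$ the required accuracy of the decision, and put

$$h:=\min\Big\{\sqrt\kappa,\frac1{1-\beta}\Big\},\qquad S:=\sqrt\kappa\,h\,\ln^2\frac1\varepsilon. \tag{1.1}$$

For $\kappa\ge25$, $\beta\ge1/2$ and $\varepsilon\le c\kappa^{-3}$, NMPC needs a horizon of order $h\ln(1/\varepsilon)$ and a number of iterations of order $\sqrt\kappa\ln(1/\varepsilon)$, and hence $O(S)$ evaluations of the payoff gradient. The two terms in $h$ correspond to the two convergence arguments of Grüne et al. (2015). Our main result, Theorem 5.4, says that no first order algorithm can avoid the *product* of these two factors once the dimension is polynomially large in $S$.

To our knowledge, the best lower bound previously available for this task is the one inherited from static optimization, which is of order $\sqrt\kappa\ln(1/\varepsilon)$. It goes back to Nemirovsky and Yudin (1983); for randomized algorithms on quadratic problems see Dereziński et al. (2026) and Shamir (2026). For $\beta$ close to one, our bound is the square of it.

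Other lower bounds for dynamic problems concern different settings. Chow and Tsitsiklis (1989) treat the computation of the whole value function for Lipschitz models, and the preprint arXiv:2612.24076 treats its value at one state in models with two actions. Goyal and Grand-Clément (2023) count Bellman iterations in finite models. Closest to our setting, Li et al. (2021) analyze an accelerated receding horizon method and bound from below the regret caused by a limited forecast of *time varying* costs. That obstruction is absent in a stationary model. Upper bounds for fast gradient methods in MPC with a given horizon were obtained by Richter et al. (2012).

Several tools are borrowed. The upper bound uses the fact that a gradient step transports information by only one period, as in Li et al. (2021) and, for band matrices, Demko et al. (1984). Our example contains the tridiagonal matrix of Nesterov (2004) as a building block. The passage from linear span methods to arbitrary algorithms follows the resisting oracle of Nemirovsky and Yudin (1983) and the use of random rotations and repeated eigenvalues in Chewi et al. (2024). The new ingredient is a stationary model in which a single decision encodes the solutions of many ill conditioned problems, one for each future date, whose work cannot be shared.

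Section 2 fixes the setting and Section 3 gives the upper bound. Section 4 constructs the example and Section 5 derives the lower bound from it. Section 6 concludes.

## 2. Decision problems and algorithms

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive absolute constants whose values may change from line to line.

### 2.1. Problem formulation

We use the reduced form of McKenzie (1986), in which the control is next period's state, $x(k+1)=u(k)\in X$. For $N\in\mathbb N\cup\{\infty\}$ let

$$V_N(x):=\max\Big\{\sum_{k=0}^{N-1}\beta^kg(x(k),x(k+1))\ :\ x(0)=x,\ x(k)\in X\Big\}.$$

**Assumption 2.1.** The set $X$ is a nonempty closed convex subset of the unit ball of $\mathbb R^n$, and $\beta\in[1/2,1)$. The function $\ell:=-g$ is differentiable and $1$-strongly convex on $\mathbb R^n\times\mathbb R^n$, and $\nabla\ell$ is Lipschitz with constant $\kappa$.

By compactness and strict concavity, optimal trajectories exist and are unique. We write $\mu_N(x)$ for the optimal $x(1)$. Thus $\mu_N$ is the NMPC feedback and $\mu_\infty$ is the optimal feedback.

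### 2.2. Measuring the numerical effort

An *algorithm* receives $n,X,\beta,\kappa,\varepsilon$ and states $\xi^1,\dots,\xi^K\in X$. It may evaluate $(g,\nabla g)$ at adaptively chosen points of $\mathbb R^n\times\mathbb R^n$, and it may be randomized. All other computations are exact and free, subject only to measurability. It returns vectors $\hat u^1,\dots,\hat u^K$, and it *succeeds* if

$$|\hat u^\nu-\mu_\infty(\xi^\nu)|\le\varepsilon\qquad\text{for }\nu=1,\dots,K.$$

The main case is $K=1$.

This notion of accuracy is tied to the closed loop payoff $J^{cl}_\infty(x,\mu)$ of a feedback $\mu:X\to X$, which is the criterion in Grüne et al. (2015). Since $V_\infty$ is concave, the function $u\mapsto g(x,u)+\beta V_\infty(u)$ is $1$-strongly concave, and so

$$V_\infty(x)-J_\infty^{cl}(x,\mu)\ge\tfrac12|\mu(x)-\mu_\infty(x)|^2. \tag{2.1}$$

Conversely, suppose $|\nabla g|\le G$ on $X\times X$. Then $V_\infty$ is $G$-Lipschitz by the Bellman equation. A feedback that is everywhere within $\varepsilon$ of $\mu_\infty$ therefore loses at most $2G\varepsilon/(1-\beta)$.

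## 3. Convergence analysis of NMPC

Fix $x\in X$ and $N\ge2$. For a plan $\mathbf v=(v_1,\dots,v_N)$, with $v_0:=x$, put

$$\Phi(\mathbf v):=\sum_{k=0}^{N-1}\beta^k\ell(v_k,v_{k+1}),\qquad \|\mathbf v\|^2:=\sum_{k=1}^N\beta^{k-1}|v_k|^2 .$$

For the difference $\mathbf d$ of two plans we have $d_0=0$, so $\sum_{k<N}\beta^k(|d_k|^2+|d_{k+1}|^2)$ lies between $\|\mathbf d\|^2$ and $2\|\mathbf d\|^2$. In the inner product of $\|\cdot\|$, the function $\Phi$ is thus $1$-strongly convex with $2\kappa$-Lipschitz gradient

$$(\nabla\Phi(\mathbf v))_k=\nabla_u\ell(v_{k-1},v_k)+\beta\nabla_x\ell(v_k,v_{k+1}), \tag{3.1}$$

where the second term is absent for $k=N$. Computing (3.1) takes $N$ evaluations. The projection $P$ onto $X^N$ acts componentwise. Starting from $\mathbf v^0\in X^N$, we iterate

$$\mathbf v^{t+1}=P\Big(\mathbf y^t-\frac{\nabla\Phi(\mathbf y^t)}{2\kappa}\Big),\qquad 
\mathbf y^t=\begin{cases}\mathbf v^t,&t\le1,\\ \mathbf v^t+\frac{\sqrt{2\kappa}-1}{\sqrt{2\kappa}+1}(\mathbf v^t-\mathbf v^{t-1}),&t\ge2.\end{cases} \tag{3.2}$$

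Let $\mathbf v^*$ minimize $\Phi$ on $X^N$, and let $\gamma:=1-(2\kappa)^{-1/2}$. We use two standard facts (Beck, 2017, Theorems 10.16 and 10.42). The first step satisfies

$$\Phi(\mathbf v^1)-\Phi(\mathbf v^*)+\kappa\|\mathbf v^1-\mathbf v^*\|^2\le\kappa\|\mathbf v^0-\mathbf v^*\|^2,$$

and for $t\ge1$

$$\Phi(\mathbf v^t)-\Phi(\mathbf v^*)\le\gamma^{t-1}\big(\Phi(\mathbf v^1)-\Phi(\mathbf v^*)+\tfrac12\|\mathbf v^1-\mathbf v^*\|^2\big).$$

With strong convexity these give

$$\|\mathbf v^t-\mathbf v^*\|^2\le2\kappa\gamma^{t-1}\|\mathbf v^0-\mathbf v^*\|^2. \tag{3.3}$$

**Lemma 3.1.** *Under Assumption 2.1, $|\mu_N(x)-\mu_\infty(x)|^2\le32\kappa^3(\beta\gamma)^{N-2}$ for all $x\in X$ and $N\ge2$.*

**Proof.** Let $\bar{\mathbf v}$ consist of the states $x(1),\dots,x(N)$ of the infinite horizon optimal trajectory. It satisfies the optimality conditions for $\Phi$ in the components $k\le N-1$.

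Write $\mathbf d=\bar{\mathbf v}-\mathbf v^*=\mathbf d'+\mathbf d''$, where $\mathbf d''=(0,\dots,0,d_N)$. Adding the variational inequalities for $k\le N-1$ gives $\langle\nabla\Phi(\bar{\mathbf v})-\nabla\Phi(\mathbf v^*),\mathbf d'\rangle\le0$. Hence

$$\|\mathbf d\|^2\le\langle\nabla\Phi(\bar{\mathbf v})-\nabla\Phi(\mathbf v^*),\mathbf d''\rangle\le2\kappa\|\mathbf d\|\,\|\mathbf d''\|,$$

and $|d_N|\le2$ yields $\|\mathbf d\|^2\le16\kappa^2\beta^{N-1}$.

Now run (3.2) from $\mathbf v^0=\bar{\mathbf v}$. Since (3.1) couples only adjacent periods, induction shows that $v^t_k=\bar v_k$ for $k\le N-t$. In particular $v_1^{N-1}=\mu_\infty(x)$, and (3.3) with $t=N-1$ gives the claim. $\square$

**Theorem 3.2.** *Let Assumption 2.1 hold and $0<\varepsilon\le1/2$. With horizon $N\le Ch\ln(\kappa/\varepsilon)$ and $t\le C\sqrt\kappa\ln(\kappa/\varepsilon)$ iterations of (3.2), NMPC finds $\mu_\infty(x)$ up to an error of $\varepsilon$. If $\varepsilon\le1/\kappa$, it therefore succeeds at $K$ states with at most $CKS$ evaluations, in every dimension.*

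**Proof.** We have $\beta\gamma\le e^{-1/(2h)}$. For $N=2+\lceil2h\ln(128\kappa^3/\varepsilon^2)\rceil$, Lemma 3.1 gives $|\mu_N(x)-\mu_\infty(x)|\le\varepsilon/2$. Every $\mathbf v^0\in X^N$ satisfies $\|\mathbf v^0-\mathbf v^*\|^2\le4N$. For $t=1+\lceil\sqrt{2\kappa}\ln(32\kappa N/\varepsilon^2)\rceil$, estimate (3.3) thus gives $|v_1^t-\mu_N(x)|\le\varepsilon/2$. Each state costs $Nt$ evaluations. $\square$

## 4. A high dimensional example

The example has three groups of stocks. The stocks $z$ carry the initial endowment forward in time. At each date $j$ the endowment triggers an ill conditioned adjustment of a block $w_j$ of the second group. The stocks $p$ form a pipeline in which this adjustment is prepared in advance. As a result, today's decision contains a trace of every future adjustment.

### 4.1. The model

Let $\kappa\ge25$ and $b:=\kappa/5$, and let $m,D\ge2$ be integers. On $\mathbb R^D$, with basis $e_0,\dots,e_{D-1}$, define the shift $T$ by $Te_0=0$ and $Te_d=e_{d-1}$. Put $\Delta:=2I-T-T^\top$, so that $0\le\Delta\le4I$. These matrices act blockwise on $F:=(\mathbb R^D)^m$.

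A state is a triple

$$x=(z,w,p)\in E:=\mathbb R^{m+1}\times F\times F^m,$$

with $z=(z_0,\dots,z_m)$, $w=(w_1,\dots,w_m)$ and $p=(p_1,\dots,p_m)$, where $p_i=(p_{i,1},\dots,p_{i,m})\in F$. Define

$$\begin{aligned}
Rz&:=(z_1e_0,\dots,z_me_0)\in F,\\
\Pi x&:=(z,0,p),\\
Ux&:=\big((0,z_0,\dots,z_{m-1}),\ 0,\ (p_2,\dots,p_m,0)\big),\\
Qx&:=3x+\big(-R^\top w,\ b\Delta w-Rz-p_1,\ (-w,0,\dots,0)\big).
\end{aligned}$$

The payoff is $g=-\ell$, where

$$\ell(x,u):=\tfrac12|x|^2+\tfrac12\langle u,Qu\rangle+\tfrac b2\big(|\Pi x|^2+|\Pi u|^2-2\langle u,Ux\rangle\big). \tag{4.1}$$

The matrix $Q$ is symmetric. Since $2|\langle w,Rz+p_1\rangle|\le2|x|^2$, we have

$$|x|^2\le\langle x,Qx\rangle\le5|x|^2+4b|w|^2.$$

Moreover $U=\Pi U\Pi$ has norm at most one, so the bracket in (4.1) lies between $0$ and $2|\Pi x|^2+2|\Pi u|^2$. The Hessian of $\ell$ therefore lies between $I$ and $(4b+5)I\le\kappa I$, as Assumption 2.1 requires. The partial gradients are

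$$\nabla_x\ell=x+b\Pi x-bU^\top u,\qquad\nabla_u\ell=Qu+b\Pi u-bUx. \tag{4.2}$$

We will also use sums of independent copies of this model and of the *trivial model* $\frac12(|x|^2+|u|^2)$. Such sums again have the form (4.1), with $Q\ge I$, an orthogonal projection $\Pi$ and a contraction $U=\Pi U\Pi$.

### 4.2. The turnpike property

**Lemma 4.1.** *Consider any such sum on a closed convex subset $X$ of the unit ball with $0\in X$, and let $\varrho:=b/(b+1)$. For all $N\in\mathbb N\cup\{\infty\}$, every optimal trajectory satisfies $|x(k)|\le\sqrt\kappa\,\varrho^k$. Furthermore $-\frac\kappa2|x|^2\le V_N(x)\le0$.*

**Proof.** Let $\pi_k:=|\Pi x(k)|$. For $1\le k<N$, testing the variational inequality for $x(k)$ with the point $0$ gives

$$(1+\beta)\big(|x(k)|^2+b\pi_k^2\big)\le b\pi_k(\pi_{k-1}+\beta\pi_{k+1}). \tag{4.3}$$

For $k=N<\infty$ the same holds with $\beta$ replaced by $0$.

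As $|x(k)|\ge\pi_k$, we obtain $(1+\beta)\pi_k\le\varrho(\pi_{k-1}+\beta\pi_{k+1})$. The numbers $d_k:=\pi_k-\varrho\pi_{k-1}$ thus satisfy

$$d_k\le\beta(\varrho\pi_{k+1}-\pi_k)\le\beta d_{k+1}.$$

They are bounded, and $d_N\le0$ if $N$ is finite. Hence all $d_k\le0$, and so $\pi_k\le\varrho^k\pi_0$. Now (4.3) yields $|x(k)|^2\le b\pi_k\pi_{k-1}\le(b+1)\varrho^{2k}\le\kappa\varrho^{2k}$.

The bounds on $V_N$ follow from $\ell\ge0$ and from the plan that moves to $0$ and stays there. $\square$

All three parts of Assumption 3.1 in Grüne et al. (2015) therefore hold at $x^\star=0$. In their notation one may take $\rho(k)=\sqrt\kappa\varrho^k$, $\sigma_c(N)=\rho((1-c)N)$ and $\alpha(r)=\kappa r^2/2$. These functions depend neither on $\beta$ nor on the dimension.

### 4.3. The optimal decision

Let $X$ be the unit ball of $E$, and let $\xi$ be the state with $z_0=1/2$ and all other entries zero. Put $a:=3+\beta$ and $A:=a+(1+\beta)b$. The polynomial $\beta b\lambda^2-A\lambda+b$ has roots $0<\lambda_-<1<\lambda_+$ with product $1/\beta$.

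Write $\tau:=\lambda_-/\lambda_+=e^{-\theta}$. Then

$$2\cosh(\theta/2)-2=\frac{A}{b\sqrt\beta}-2=\frac{a/b+(1-\sqrt\beta)^2}{\sqrt\beta}.$$

The right hand side is at most $2$ and lies between $ch^{-2}$ and $Ch^{-2}$. Consequently

$$c/h\le\theta\le C/h,\qquad \tau\ge c,\qquad 1-\tau\ge c/\sqrt\kappa. \tag{4.4}$$

Let $\chi:=\lambda_-/b\le1/5$, and for $1\le j\le m$ set

$$\chi_j:=\chi\,\frac{1-\tau^j}{1-\tau^{j+1}},\qquad M_j:=(a-\chi_j)I+b\Delta,\qquad f_j:=M_j^{-1}e_0 .$$

We have

$$0\le\chi-\chi_j\le\tau^j,\qquad 3I\le M_j\le\kappa I. \tag{4.5}$$

**Lemma 4.2.** *In $\mu_\infty(\xi)$, the blocks $p_{i,j}$ with $i\ne j$ vanish. The block $p_{j,j}$ is a positive multiple of $f_j$, and its norm $r_j$ satisfies*

$$r_j\ge\frac{(1-\tau)\,\tau^j\,(1-\tau^{m+1-j})}{2b\kappa}.$$

**Proof.** By (4.2), the Euler equations for $k\ge1$ are

$$\begin{aligned}
Az_j(k)-\langle e_0,w_j(k)\rangle&=bz_{j-1}(k-1)+\beta bz_{j+1}(k+1),\\
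(aI+b\Delta)w_j(k)&=z_j(k)e_0+p_{1,j}(k),\\
Ap_{i,j}(k)-\mathbf 1_{i=1}w_j(k)&=bp_{i+1,j}(k-1)+\beta bp_{i-1,j}(k+1),
\end{aligned} \tag{4.6}$$

where entries with an index out of range are zero. Define

$$G_j(k):=\frac{\lambda_+^k-\lambda_-^k}{\beta b(\lambda_+^{j+1}-\lambda_-^{j+1})}\quad(0\le k\le j),\qquad G_j(j+1):=0 .$$

Then $G_j(0)=0$, $G_j(j)=\chi_j$, and

$$AG_j(k)-\mathbf 1_{k=j}=bG_j(k-1)+\beta bG_j(k+1)\qquad(1\le k\le j). \tag{4.7}$$

Next let $\zeta_0=1/2$ and $\zeta_{m+1}=0$, and let $\zeta_1,\dots,\zeta_m$ solve

$$(A-\langle e_0,f_j\rangle)\zeta_j=b\zeta_{j-1}+\beta b\zeta_{j+1}\qquad(1\le j\le m). \tag{4.8}$$

Since $0<\langle e_0,f_j\rangle\le1/3$, the matrix of this system is strictly diagonally dominant with nonpositive off-diagonal entries. It therefore has a nonnegative inverse. The nonnegative sequence $\frac12\lambda_-^j(1-\tau^{m+1-j})$ solves (4.8) without the term $\langle e_0,f_j\rangle$, and its boundary values do not exceed those of $\zeta$. It is thus a subsolution, and

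$$\zeta_j\ge\tfrac12\lambda_-^j(1-\tau^{m+1-j}). \tag{4.9}$$

Define a trajectory by $x(0)=\xi$ and

$$z_j(j)=\zeta_j,\qquad w_j(j)=\zeta_jf_j,\qquad p_{j-k+1,\,j}(k)=G_j(k)\zeta_jf_j\qquad(1\le k\le j\le m),$$

with all other entries zero. In particular $x(k)=0$ for $k>m$.

This trajectory solves (4.6). For $k=j$, the first line is (4.8) and the second is $\zeta_jM_jf_j=\zeta_je_0$. For $i+k=j+1$, the third line follows from (4.7). All remaining equations read $0=0$.

The Euler equations imply (4.3), so the proof of Lemma 4.1 gives $\pi_k\le\pi_0=1/2$. The second line of (4.6) gives $|w(k)|\le(|z(k)|+|p_1(k)|)/3\le\pi_k$. The trajectory therefore stays in the unit ball. To compare it with any other admissible trajectory, sum the convexity inequalities for $\ell$ with weights $\beta^k$. The finitely many nonzero linear terms cancel by (4.6), which proves optimality.

Finally, at $k=1$ the only nonzero blocks of $p$ are $p_{j,j}(1)=G_j(1)\zeta_jf_j$. We have $G_j(1)\ge(1-\tau)\lambda_+^{-j}/b$ and $|f_j|\ge1/\kappa$, so (4.9) gives the bound. $\square$

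## 5. The lower bound

Let $\varepsilon\le\kappa^{-3}$ be smaller than a sufficiently small absolute constant. We fix the parameters of the example as

$$\eta:=\varepsilon^{1/20},\qquad H:=\Big\lceil\frac{\ln(1/\eta)}\theta\Big\rceil,\qquad m:=3H,\qquad D:=\lceil KS\rceil+1 .$$

By (4.4), $H$ lies between $ch\ln(1/\varepsilon)$ and $Ch\ln(1/\varepsilon)$, and $c\eta\le\tau^H\le\eta\le1/2$. For $H<j\le2H$, Lemma 4.2 then gives

$$r_j\ge c\kappa^{-5/2}\eta^2\ge c\,\varepsilon^{14/15}\ge4\varepsilon/\eta. \tag{5.1}$$

### 5.1. The case of linear span methods

Consider $K$ copies of the model on the unit ball of $E^K$. The parts $w$ and $p_i$ of a state now belong to $F^K$. Let $\xi^\nu$ equal $\xi$ in copy $\nu$ and zero elsewhere. The trajectory of Lemma 4.2, placed in copy $\nu$, is admissible and solves the Euler equations, so it is optimal for $\xi^\nu$. This remains true if further copies or trivial coordinates are added.

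Let $Y_0:=\operatorname{span}\{\xi^1,\dots,\xi^K\}$. We say that a subspace $Y_s$ is *generated in $s$ steps* if there are $x_t,u_t\in Y_t$ with

$$Y_{t+1}=Y_t+\operatorname{span}\{\nabla_x\ell(x_t,u_t),\nabla_u\ell(x_t,u_t)\}\qquad(0\le t<s).$$

The points $x_t,u_t$ may superpose vectors that belong to many dates and copies. The next lemma limits what such superposition can achieve.

**Lemma 5.1.** *If $Y_s$ is generated in $s<D$ steps, there is a $T$-invariant subspace $W\subseteq F^K$ with $\dim W\le s$ such that $w,p_1,\dots,p_m\in W$ for every $(z,w,p)\in Y_s$.*

**Proof.** For $Y_0$ take $W_0=\{0\}$. Suppose that $W_t$ has the stated properties for $Y_t$, and write $u_t=(z,w,p)$.

By (4.2) and the $T$-invariance of $W_t$, all $p_i$-parts of both partial gradients lie in $W_t$, and so does the $w$-part of $\nabla_x\ell$. The $w$-part of $\nabla_u\ell$ is

$$(3+2b)w-bTw-p_1-y,\qquad\text{where } y:=bT^\top w+Rz .$$

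We put $W_{t+1}:=W_t+\mathbb Ry$ and check that it is invariant.

Since $T$ is nilpotent and $\dim W_t\le D-1$, we have $T^{D-1}w=0$. This says that the last coordinate of each block of $w$ vanishes, and hence $TT^\top w=w$. As $TRz=0$, it follows that $Ty=bw\in W_t$. $\square$

Define $q\in(0,1)$ by $q+q^{-1}-2=(a-\chi)/b$. This number lies in $[3/b,4/b]$. With $\omega:=\ln(1/q)$ we get $\omega^2\le2\cosh\omega-2\le4/b<1$, and then also $3/b\le2\cosh\omega-2\le2\omega^2$. Thus

$$\frac1{\sqrt b}\le\ln\frac1q\le\frac2{\sqrt b},\qquad1-q\ge\frac1{2\sqrt b}\ge\frac1b,\qquad bq^D\le\eta, \tag{5.2}$$

where the last inequality uses $D\ge\sqrt\kappa\ln(1/\varepsilon)$ and $b\le\varepsilon^{-1/3}$. Let

$$B:=(qI-T)(I-qT)^{-1}.$$

Like every Möbius transform of a contraction, $B$ has norm at most one. This follows from the identity

$$|(I-qT)y|^2-|(qI-T)y|^2=(1-q^2)(|y|^2-|Ty|^2).$$

**Lemma 5.2.** *For $H<j\le m$ we have $|Bf_j|\le3\eta|f_j|$.*

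**Proof.** Let $f:=(1,q,\dots,q^{D-1})$, so $|f|\ge1$. Direct computation gives

$$M_jf=\frac bqe_0+bq^De_{D-1}+(\chi-\chi_j)f,\qquad(qI-T)f=q^De_{D-1}.$$

By (4.5) and (5.2), the first identity implies $|f-\frac bqf_j|\le\frac23\eta|f|$. The second implies $|Bf|\le q^D/(1-q)\le\eta|f|$. Therefore $\frac bq|Bf_j|\le\frac53\eta|f|$, while $\frac bq|f_j|\ge\frac23|f|$. $\square$

**Lemma 5.3.** *There is an absolute constant $c_1>0$ with the following property. If $Y_s$ is generated in $s<D$ steps and contains vectors $\hat u^\nu$ with $|\hat u^\nu-\mu_\infty(\xi^\nu)|\le2\varepsilon$ for all $\nu$, then $s\ge c_1KS$.*

**Proof.** Take $W$ from Lemma 5.1. For $1\le\nu\le K$ and $H<j\le2H$, let $y_{\nu j}$ and $\hat y_{\nu j}$ be the $p_j$-parts of $\mu_\infty(\xi^\nu)$ and $\hat u^\nu$, each divided by $r_j$. Then $\hat y_{\nu j}\in W$.

By Lemma 4.2, the $y_{\nu j}$ are $KH$ unit vectors supported in distinct blocks of $F^K$. Since $B$ acts blockwise, Lemma 5.2 gives $|By|\le3\eta|y|$ on their whole span.

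On this span define a linear map $\mathcal E$ by $\mathcal Ey_{\nu j}=\hat y_{\nu j}-y_{\nu j}$. By (5.1), its squared Frobenius norm is at most $K\eta^2/4$. At most $K/4$ of its singular values therefore exceed $\eta$, and $|\mathcal Ey|\le\eta|y|$ holds on a subspace of dimension at least $KH/2$. For $y$ in this subspace, the vector $\hat y=y+\mathcal Ey$ lies in $W$ and satisfies

$$|\hat y|\ge|y|/2,\qquad|B\hat y|\le4\eta|y|\le8\eta|\hat y|.$$

The subspace $W$ is invariant under $B$. We have just shown that at least $KH/2$ singular values of $B|_W$ are at most $8\eta<1$, and the others are at most one. On the other hand, $T|_W$ is nilpotent, so $q$ is the only eigenvalue of $B|_W$. Hence

$$q^s\le q^{\dim W}=\det(B|_W)\le(8\eta)^{KH/2}.$$

Taking logarithms and using (5.2), we obtain

$$s\ge\frac{\sqrt b}4\,KH\ln\frac1{8\eta}\ge c_1KS.\qquad\square$$

### 5.2. The case of arbitrary algorithms

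**Theorem 5.4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\kappa\ge25$, $\beta\in[1/2,1)$, $0<\varepsilon\le c\kappa^{-3}$ and $K\ge1$. Let $X$ be the unit ball of $\mathbb R^n$, and consider an algorithm that uses at most $cKS$ evaluations, with $S$ from (1.1).*

*(i) If the algorithm is deterministic and $n\ge CKS$, there are a payoff and $K$ states for which it fails.*

*(ii) If the algorithm is randomized and $n\ge CK^4S^5$, there are a payoff and $K$ states for which it succeeds with probability at most $1/10$.*

*In both cases the payoff is a quadratic form satisfying Assumption 2.1 and the conclusions of Lemma 4.1.*

**Proof.** Choose $c<\min\{c_1,1\}$ so small that the smallness requirement on $\varepsilon$ holds. We may assume that exactly $s=\lfloor cKS\rfloor<D$ evaluations are made.

(i) Let $\bar\ell$ be the sum of the $K$ copies on $E^K$ and the trivial model on an auxiliary space $E'$ of dimension $n$. While the algorithm runs, we construct a linear isometric embedding $\iota:\mathbb R^n\to E^K\oplus E'$. The payoff will be $g(x,u)=-\bar\ell(\iota x,\iota u)$.

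After $t$ evaluations, $\iota$ is defined on a subspace $Z$ with $\iota Z=Y_t\oplus Z'$, where $Y_t$ is generated in $t$ steps and $Z'\subseteq E'$. Initially $Z$ is spanned by $K$ orthogonal states of norm $1/2$. These are given to the algorithm and mapped to $\xi^1,\dots,\xi^K$.

Whenever the algorithm presents an argument or an output outside $Z$, we add it to $Z$ and map the new orthogonal direction to a direction in $E'$ orthogonal to $Z'$. Once both arguments $x,u$ of an evaluation lie in $Z$, the partial gradients of $\bar\ell$ at $(\iota x,\iota u)$ lie in $Y_{t+1}\oplus Z'$. Here $Y_{t+1}$ arises from the $E^K$-components of $\iota x$ and $\iota u$. Using at most two new directions in $\mathbb R^n$, we extend $\iota$ so that its range becomes $Y_{t+1}\oplus Z'$. We answer with the value of $-\bar\ell$ and the preimages of its partial gradients.

After the outputs have been added, we extend $\iota$ so that its range contains the $K$ optimal trajectories. At most $4s+K(m+2)\le CKS$ dimensions have now been used. We extend $\iota$ isometrically to the rest of $\mathbb R^n$.

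The partial gradients of $g$ are those of $-\bar\ell$ multiplied by $\iota^\top$, so all answers were correct. The resulting problem is the restriction of the problem for $\bar\ell$ to the unit ball of the range of $\iota$. Hence Assumption 2.1 and Lemma 4.1 apply, and the $K$ trajectories remain optimal. If the algorithm succeeded, the $E^K$-components of the $\iota\hat u^\nu$ would lie in $Y_s$ and within $\varepsilon$ of $\mu_\infty(\xi^\nu)$. This contradicts Lemma 5.3.

(ii) Put $n_0:=\dim E$, $r:=2s+K$ and $L:=40Krn_0$. Since $n_0\le4m^2D\le CKS^2$, we have $n_0L\le CK^4S^5$. It suffices to treat $n=n_0L$, because an algorithm for larger $n$ can be applied after appending trivial coordinates.

Identify $E^L$ with the $n_0\times L$ matrices, and let $\bar\ell$ be the sum of $\ell$ over the columns. We regard $E^K$ as the first $K$ columns. Draw a linear isometry $\iota:\mathbb R^n\to E^L$ uniformly at random. Give the algorithm the payoff $-\bar\ell(\iota x,\iota u)$ and the states $\iota^{-1}\xi^\nu$. Fix the algorithm's own random seed.

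We reveal $\iota$ gradually. Suppose that it is uniform among the isometries with a given restriction to a subspace $Z$. By orthogonal invariance, the image of a given unit vector in $Z^\perp$ is uniform on the unit sphere of $(\iota Z)^\perp$. Likewise, the preimage of a given unit vector in $(\iota Z)^\perp$ is uniform on the unit sphere of $Z^\perp$. Conditionally on either, $\iota$ is uniform among the isometries with the enlarged restriction.

The run can therefore be generated as follows. Draw independent standard Gaussian matrices $\Gamma_1,\dots,\Gamma_r\in E^L$ in advance. When the algorithm presents a vector outside the current $Z$, which happens at most $r$ times, map its new direction to the normalized projection of the next unused $\Gamma_i$ onto $(\iota Z)^\perp$. Draw the preimages of the $\xi^\nu$ and of new gradient directions with independent randomness. At every moment, $\iota Z$ is then spanned by the $\xi^\nu$, the $\Gamma_i$ used so far and the partial gradients computed so far.

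We now remove the Gaussian matrices by a linear map. Let $P$ be the orthogonal projection of $\mathbb R^L$ onto the span of the rows of all $\Gamma_i$. Let $I_K$ be the $L\times K$ matrix formed by the first $K$ unit vectors. The range of $P$ has a rotation invariant distribution and dimension at most $rn_0$, so

$$\mathbb E\|PI_K\|_F^2\le Krn_0/L=1/40 .$$

By Markov's inequality, $\|PI_K\|_F\le1/2$ with probability at least $9/10$. On this event all singular values of $\Omega:=(I-P)I_K$ are at least $1/2$. The matrix $\Psi:=\Omega(\Omega^\top\Omega)^{-1}$ then has operator norm at most $2$ and satisfies

$$\Gamma_i\Psi=0,\qquad I_K^\top\Psi=I .$$

Consider the map $x\mapsto x\Psi$ from $E^L$ to $E^K$. It has norm at most $2$, annihilates every $\Gamma_i$, and is the identity on $E^K$. It also commutes with taking partial gradients, because (4.2) acts by multiplication from the left. It therefore sends the final space $\iota Z$ onto a subspace generated in $s$ steps. It would send successful outputs to vectors in this subspace within $2\varepsilon$ of $\mu_\infty(\xi^\nu)$, which Lemma 5.3 excludes.

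For every seed, the probability of success is thus at most $1/10$. Averaging over seeds shows that there is a fixed $\iota$ for which the same bound holds. $\square$

### 5.3. Discussion

Theorems 3.2 and 5.4 match up to an absolute constant. By (2.1), the lower bound also applies to evaluating, at a single state, any feedback that is guaranteed to lose at most $\varepsilon^2/2$ in closed loop.

The steady state of the hard problems is $0$, so knowing it does not help. Terminal constraints, salvage values and approximations of the value function are all covered, provided that the evaluations used to construct them are counted. In part (ii) the algorithm may even know the entire model up to an orthogonal change of coordinates. The factor $K$ shows that, in the worst case and in sufficiently high dimension, treating one state at a time loses only a constant factor. This concerns unrelated states and does not exclude gains from warm starts along one trajectory.

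Some restriction on the dimension and on the information is necessary for quadratic examples. A quadratic form on $\mathbb R^{2n}$ is identified by $2n$ gradient evaluations, so the dimension in part (i) is optimal for such payoffs up to a constant. It is also identified by one evaluation of its Hessian, and the theorem makes no claim about methods that receive this matrix at unit cost. We have not tried to optimize the dimension in part (ii) or the exponent in the condition $\varepsilon\le c\kappa^{-3}$.

## 6. Conclusion

For smooth and strongly concave decision problems, the number of payoff evaluations used by NMPC is the product of a horizon and an iteration count, and neither factor depends on the dimension. We have shown that, at high accuracy and in high dimension, this product is the first order complexity of the problem itself. Neither stationarity nor a known turnpike allows any first order method to reduce it by more than a constant factor in the worst case. The complexity at low accuracy, and for nonquadratic payoffs in small dimension, is not settled by our results.
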